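# ESTIMATION OF THE HURST PARAMETER WHEN THE NOISE LEVEL VANISHES

Claude

*Autonomous unpublished manuscript*

A fractional Brownian motion $X$ with Hurst parameter $H\in(0,1)$ is observed at $n$ equidistant times in $[0,1]$ with errors $a(X_t)\xi_t$. The function $a$ is Lipschitz and may vanish. The $\xi_t$ are i.i.d., centered and independent of $X$, with finite variance and finite Fisher information for location and scale. For every such $a$, we characterize the locally achievable rates for estimating $H$ through the sublevel sets of $|a|$. One estimator attains them all without knowing $a$ or the noise law.

If $|a(x)|$ is of order $|x|^\gamma$ near the origin, with $\gamma\ge1$, the optimal rate is $n^{-1/(4H+2)}$ for $\gamma<H+1/2$ and $n^{-(1-H/\gamma)/2}$ for $\gamma>H+1/2$. At the transition it is $n^{-1/(4H+2)}(\log n)^{-3/2}$.

## 1. Introduction

1.1. *Motivation.* Gloter and Hoffmann [5] studied a fractional Brownian motion observed in a noise whose level $a(X_t)$ depends on the state of the signal. For $H>1/2$ they obtained the rate $n^{-1/(4H+2)}$. Their estimator allows $a$ to vanish, but their lower bound requires $\inf a>0$. This excludes proportional measurement error, for instance.

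We ask how much can be learned from the zeros of $a$. Near a zero, very fine scales of the signal become visible. However, the path spends little time there, and these times have to be found from the noisy data.

1.2. *Statistical model.* Let $X=\sigma W^H$ be the continuous centered Gaussian process with

$$\mathbb E[X_sX_t]=\sigma^2\int_{\mathbb R}\frac{(e^{is\omega}-1)(e^{-it\omega}-1)}{|\omega|^{1+2H}}\,d\omega=\frac{\sigma^2\kappa(H)}2\big(|s|^{2H}+|t|^{2H}-|t-s|^{2H}\big).\tag{1}$$

As in [5], we take $n=2^J$. The data are

$$Y_t=X_t+a(X_t)\xi_t,\qquad t\in\mathbb T_n:=\{1/n,2/n,\dots,1\}.$$

The parameter $\theta=(\log_2\sigma,H)$ lies in a compact rectangle $\mathcal D\subset\mathbb R\times(0,1)$, whose second side is $[H_-,H_+]$. We allow $H_-=H_+$, which means that $H$ is known. The range of the path is $\mathcal R=X([0,1])$.

1.3. *Results.* To each interval $K$ we attach an explicit rate $v_n(K)$, computed from the sublevel sets of $|a|$ in $K$. For Lipschitz $a$ and regular i.i.d. noise, this rate is attained on the event $\{K\subset\mathcal R\}$ and cannot be improved on the event $\{\mathcal R\subset K\}$. For proportional noise, $a(x)=x$, the optimal rate is

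$$n^{-(1-H)/2}\ \ (H<\tfrac12),\qquad n^{-1/4}(\log n)^{-3/2}\ \ (H=\tfrac12),\qquad n^{-1/(4H+2)}\ \ (H>\tfrac12).$$

## 2. Main results

2.1. *Methodology.* Throughout, $K$ is a compact interval with nonempty interior. Writing $|\cdot|$ for Lebesgue measure, set

$$\tau_j=\sqrt n\,2^{-j(H+1/2)},\qquad K_j=\{x\in K:|a(x)|\le\tau_j\},\qquad M_j=2^j|K_j|.$$

A wavelet coefficient of level $j$ stands out of the noise when the local noise level is below $\tau_j$. Thus $M_j$ is the order of the number of coefficients that are visible while $X$ is in $K$. With sums over $0\le j\le J$, put

$$N=\sum_jM_j,\qquad \bar\jmath=\frac1N\sum_jjM_j,\qquad v_n(K)=\Big(\sum_jM_j\big[1+(j-\bar\jmath)^2\big]\Big)^{-1/2}.$$

For $u=(\ell,h)\in\mathbb R^2$, let $\beta_j=\beta_j(u)=[(\ell-jh)^2+h^2]^{1/2}$ and

$$Q^K(u)=\sum_jM_j\beta_j^2=N(\ell-\bar\jmath h)^2+v_n(K)^{-2}h^2.\tag{2}$$

We identify quadratic forms with their matrices and often write $Q$ for $Q^K$.

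Since the rates depend on $H$, optimality is understood locally. For $\theta_0$ interior to $\mathcal D$, let $\mathcal D_n=\{\theta\in\mathcal D:|\theta-\theta_0|\le1/\log n\}$. A deterministic sequence $r_n$ is *achievable at $\theta_0$* if, for some estimator, $r_n^{-1}(\widehat H_n-H)$ is bounded in probability uniformly over $\mathcal D_n$. In local statements, the quantities above are evaluated at $H_0$.

2.2. *The estimation strategy.* We look for dyadic windows in which the noise is small, and regress their energies on their levels. The difficulty is selection bias. At the finest levels, the event that a window looks quiet depends strongly on the increments of $X$ in it, in a way that involves both $a$ and the noise law.

We therefore select each window from 19 observations only, which we call its *gate*. Its energy is measured by contrasts of other observations, whose signal parts are uncorrelated with $X$ on the gate. By Gaussianity these are independent of the selection. The contrasts depend on $H$, but an error in $H$ has only a second-order effect.

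2.3. *Statement of the results.* Fix a constant $A\ge1$.

ASSUMPTION A. (i) The function $a$ is $A$-Lipschitz and $|a(0)|\le A$.

(ii) The $\xi_t$ are i.i.d. and independent of $X$, with mean $0$, variance $1$ and a density $q\le A$.

THEOREM 1. *There is a $\mathcal D$-valued estimator $\widehat\theta_n$, whose construction depends only on $\mathcal D$ and $A$, such that, for every $K$,*

$$\mathbf 1_{\{K\subset\mathcal R\}}\,Q^K(\widehat\theta_n-\theta)$$

*is bounded in probability as $n\to\infty$, uniformly over $\theta\in\mathcal D$ and over $(a,q)$ satisfying Assumption A.*

By (2), on $\{K\subset\mathcal R\}$ the errors on $H$ and $\sigma$ are at most of order $v_n(K)$ and $v_n(K)\log n$. If $H$ is known, the error on $\sigma$ is at most of order $N^{-1/2}$. These three rates are sharp for regular noise.

ASSUMPTION B. The density $q$ is absolutely continuous and $\int(1+y^2)\,q'(y)^2/q(y)\,dy\le A$.

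THEOREM 2. *Fix $(a,q)$ satisfying Assumptions A and B, and $\theta_0$ interior to $\mathcal D$. For every $K$,*

$$\lim_{c\to0}\ \limsup_{n\to\infty}\ \sup_{\widehat H}\ \inf_{\theta\in\mathcal D_n}\ \mathbb P_\theta\big[|\widehat H-H|<c\,v_n(K),\ \mathcal R\subset K\big]=0,$$

*where the estimators $\widehat H$ may depend on $a$, $q$ and $\theta_0$. The same holds for $\sigma$ with the rate $v_n(K)\log n$. It holds for $\sigma$ with the rate $N^{-1/2}$ when $\mathcal D_n$ is restricted to $H=H_0$.*

COROLLARY 1. *In the setting of Theorem 2, a sequence $r_n$ is achievable at $\theta_0$ if and only if $v_n([-r,r])=O(r_n)$ for every $r>0$. The estimator of Theorem 1 attains every such sequence.*

Only the behavior of $a$ near $0$ enters this statement, because no other level is visited almost surely. The other zeros give a random rate.

COROLLARY 2. *In the same setting, let $K'\subset K$ be such that every zero of $a$ in $K$ is interior to $K'$. Then $Q^{K'}\asymp Q^K$, so Theorems 1 and 2 match on $\{K'\subset\mathcal R\subset K\}$. If $a$ has at most countably many zeros, countably many such events cover almost all paths, and $v_n(\mathcal R)^{-1}(\widehat H_n-H_0)$ is bounded in $\mathbb P_{\theta_0}$-probability.*

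### 2.4. *Discussion*

2.4.1. *About the rate.* Suppose $|a(x)|\asymp|x|^\gamma$ near $0$, with $\gamma\ge1$, and let $K=[-r,r]$ be small. Define $j_0$ by $2^{j_0}=n^{1/(2H+1)}$. Then $M_j\asymp2^j$ for $j\le j_0$, and

$$M_j\asymp2^{j_0}\,2^{(j-j_0)(1-(H+1/2)/\gamma)},\qquad j_0\le j\le J.$$

Summing gives the following optimal rates, where $\epsilon_n=n^{-1/(4H+2)}$.

| | $H$ | $\sigma$, $H$ unknown | $\sigma$, $H$ known |
|---|---|---|---|
| $\gamma<H+\frac12$ | $\epsilon_n$ | $\epsilon_n\log n$ | $\epsilon_n$ |
| $\gamma=H+\frac12$ | $\epsilon_n(\log n)^{-3/2}$ | $\epsilon_n(\log n)^{-1/2}$ | $\epsilon_n(\log n)^{-1/2}$ |
| $\gamma>H+\frac12$ | $n^{-(1-H/\gamma)/2}$ | $n^{-(1-H/\gamma)/2}\log n$ | $n^{-(1-H/\gamma)/2}$ |

At the transition, about $\log n$ levels are equally informative, and $H$ is the slope of a regression across them. This explains the exponent $3/2$. It also removes the logarithmic price for not knowing $H$ found in [5, Theorem 3]. An isolated zero of order $\gamma$ elsewhere gives the same gain on the paths that reach it.

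The formula is not limited to power laws. For example, $a(x)=e^{-1/|x|}$ gives $v_n\asymp(\log n/n)^{1/2}$ for every $H$.

2.4.2. *Earlier work.* Szymanski [12] extended the rate of [5] to all $H\in(0,1)$ for Gaussian noise of deterministic level, possibly decreasing with $n$. Szymanski and Takabatake [13] obtained efficiency bounds for Gaussian moving average noise, and Chigansky and Kleptsyna [2] treated continuous observations. Related volatility models are studied in [3] and [15]. In these works the finest visible scale has the same order along the whole path. To our knowledge, the effect of a noise level that vanishes at some states has not been determined before, even for $H=1/2$.

2.4.3. *About Theorem 1.* Our estimator uses pre-averaging [8], quadratic variations [7], Le Cam's discretized one-step method [14, Section 5.7] and a selection rule in the spirit of Lepski [10]. The additional ingredient is the orthogonality between gates and contrasts. It is why we take the noise independent of $X$, whereas the upper bound in [5] allows martingale differences. We obtain rates and not constants, and the tuning constants of the last step are not explicit. Non-Lipschitz levels such as $|x|^{1/2}$ are not covered.

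2.4.4. *About Theorem 2.* The lower bound of [5] absorbs low frequencies into a change of measure and high frequencies into the noise. We use an infinitesimal version of that idea, in which the cutoff frequency depends on time and on the path. The change of measure then becomes a Skorokhod integral. Representing scores in this way goes back to Gobet [6]; see also [4].

2.5. *Organization of the paper.* The estimator is defined in Section 3. Section 4 establishes two estimates for the selected energies, from which Theorem 1 follows in Section 5. Section 6 derives Theorem 2 and the corollaries from a comparison inequality, proved in Section 7.

Constants $c,C$ may depend on $\mathcal D$, $A$ and $K$, and $n$ is assumed large. The symbol $O_P$ is uniform in $(\theta,a,q)$. We put $\eta=\min(H_-,1-H_+)\le1/2$ and $\langle x\rangle=1+|x|$.

## 3. Construction of an estimator

3.1. *Gates and contrasts.* A *window* is a pair $\lambda=(j,k)$ with $0\le j<J$ and $1\le k\le2^j$. We set $t_\lambda=k2^{-j}$ and $I_\lambda=[t_\lambda-2^{-j},t_\lambda]$. A second window is always written $\mu=(j',k')$. Call $\lambda$ *admissible* if $j\le J-j_*$ and $k\ge n^{1/4}$, where $j_*\ge8$ is fixed below. Sums over windows in Sections 3–5 run over admissible ones, except in Lemma 2.

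The *class* of $t\in\mathbb T_n$ is $nt$ modulo 4. The gate of an admissible window is

$$S_\lambda=\{t_\lambda-4l/n:0\le l\le18\},$$

and consists of points of class 0.

Fix a trial value $\theta'\in\mathcal D$, with Hurst parameter $H'$. Cut $I_\lambda$ into 64 equal blocks. Let $\nu_\lambda=\sum_{i=1}^{64}x_iu_i$, where $u_i$ is the uniform probability on the class 1 points of block $i$. Let $\nu'_\lambda$ be its translate by $1/n$, which is carried by class 2. Choose a unit vector $x\in\mathbb R^{64}$ such that $\nu_\lambda$ annihilates polynomials of degree at most 3 and

$$\mathbb E_{\theta'}[\nu_\lambda(X)X_s]=\mathbb E_{\theta'}[\nu'_\lambda(X)X_s]=0,\qquad s\in S_\lambda.\tag{3}$$

This is possible because there are only 42 linear constraints.

With these measures held fixed, write

$$\mathcal E_\lambda(\theta)=\mathbb E_\theta[\nu_\lambda(X)\nu'_\lambda(X)]=\sigma^22^{-2jH}\kappa_\lambda(H).$$

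The Fourier transforms of both measures are bounded by $C\min(1,2^{-j}|\omega|)$. By (1), $\kappa_\lambda$ and its first two derivatives are therefore uniformly bounded.

Moreover, $\kappa_\lambda\ge c$ if $j_*=j_*(\mathcal D)$ is large enough, which we assume. Indeed, $2^{jH}\nu_\lambda(X)$ and $2^{jH}\nu'_\lambda(X)$ are within $C2^{-j_*H}$, in $L^2$, of the same combination of continuous block averages. By scaling, the variance of that combination is a positive continuous function of $(\theta,x)$ on a compact set. Consequently,

$$z_\lambda:=\nabla\log\mathcal E_\lambda(\theta')=2\log2\;(1,-j+\varepsilon_\lambda),\qquad|\varepsilon_\lambda|\le C.\tag{4}$$

3.2. *One step.* Fix $K$, and let $\tau_j'$ be the threshold $\tau_j$ computed at $H'$. Select windows by

$$w_\lambda=\mathbf 1\big\{|Y_s-Y_{t_\lambda}|\le\tau'_j\text{ and }\operatorname{dist}(Y_s,K)\le\tau_j'\text{ for all }s\in S_\lambda\big\}.$$

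Define

$$\widehat Q=\sum_\lambda w_\lambda z_\lambda z_\lambda^\top,\qquad T(\theta')=\theta'+\widehat Q^{-1}\sum_\lambda w_\lambda z_\lambda\Big(\frac{\nu_\lambda(Y)\nu'_\lambda(Y)}{\mathcal E_\lambda(\theta')}-1\Big),$$

with $T(\theta')=\theta'$ if $\widehat Q$ is singular.

3.3. *Preliminary estimation and iteration.* Let $\widehat X_t$ be the mean of the $\lceil\sqrt n\rceil$ observations nearest to $t$. Then

$$\|\widehat X_t-X_t\|_2\le C(n^{-H/2}+n^{-1/4}).\tag{5}$$

For $j=\lfloor J/8\rfloor$ and for the next level, compute the mean squared second difference of $\widehat X$ on the grid of step $2^{-j}$. It equals

$$\sigma^2\kappa(H)(4-2^{2H})2^{-2jH}\big(1+O_P(n^{-\eta/8})\big).$$

To see this, note that the second differences of $X$ have summable correlations, giving a relative error $O_P(2^{-j/2})$, and that (5) adds $O_P(n^{-3H/8}+n^{-1/8})$. Solve for $H$ from the ratio of the two statistics and then for $\sigma$, projecting each on its allowed interval. This gives $\vartheta_0$ with $|\vartheta_0-\theta|=O_P(\rho_0)$, where $\rho_0=n^{-\eta/20}$.

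Given $(\vartheta_m,\rho_m)$, cut each side of $\mathcal D$ into $2^{\lceil\log_2(1/\rho_m)\rceil}$ equal parts, and let $\theta'$ be a grid point nearest to $\vartheta_m$. Set

$$\vartheta_{m+1}=T(\theta'),\qquad\rho_{m+1}=\max\Big\{\rho_m^{3/2},\Big(1+\sum_\lambda w_\lambda\Big)^{-1/3}\Big\}.$$

Let $m_*$ be the first integer with $(3/2)^{m_*}\eta/20\ge1/3$. Put $\widehat\theta^K=\vartheta_{m_*+1}$, and let $\widehat Q^K$ be the matrix used in the last step.

3.4. *Choice of the interval.* Estimate the range from within by

$$\widehat{\mathcal R}=\Big[\min_{1\le i\le J}\widehat X_{i/J}+1/J,\ \max_{1\le i\le J}\widehat X_{i/J}-1/J\Big].$$

Enumerate the intervals with rational endpoints as $K^1,K^2,\dots$, and set

$$\Gamma_{n,m}(\vartheta)=\mathbf 1_{\{K^m\subset\widehat{\mathcal R}\}}\widehat Q^{K^m}(\widehat\theta^{K^m}-\vartheta),\qquad\Gamma_n(\vartheta)=\max_{m:\,n_m\le n}\Gamma_{n,m}(\vartheta)/C_m.$$

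The constants $C_m\ge1$ and $n_m\ge m$ depend only on $\mathcal D$ and $A$, and are chosen in Section 5.2. Our estimator $\widehat\theta_n$ is a measurable minimizer of $\Gamma_n$ over $\mathcal D$.

## 4. The behavior of the selected energies

In this section Assumption A holds, and $\theta'$ is deterministic with

$$|\theta'-\theta|\le\rho,\qquad n^{-1/2}\le\rho\le J^{-3}.$$

In particular, $\tau_j/2\le\tau'_j\le2\tau_j$. Let

$$\Sigma=\sum_\lambda w_\lambda z_\lambda\frac{\nu_\lambda(Y)\nu'_\lambda(Y)-\mathcal E_\lambda(\theta)}{\mathcal E_\lambda(\theta')}.$$

PROPOSITION 1. *For all $u\in\mathbb R^2$,*

$$\mathbb E\,\widehat Q(u)\le CQ(u),\qquad\mathbb E(u\cdot\Sigma)^2\le C(1+J^6\rho^4N)\,Q(u).$$

PROPOSITION 2. *For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$ and uniformly in $(\theta,\theta',a,q)$,*

$$\mathbb P\big[K\subset\mathcal R,\ \widehat Q\not\ge c_\delta Q\big]\le\delta.$$

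4.1. *Fractional Brownian motion and the sublevel sets.* Up to a constant factor,

$$X_t=\int_{-\infty}^t\big[(t-s)^{H-1/2}-(-s)_+^{H-1/2}\big]\,dB_s\tag{6}$$

for a Brownian motion $B$. It follows that

$$\operatorname{Var}(X_t\mid X_r,\ r\le s)\ge c(t-s)^{2H},\qquad0\le s<t.\tag{7}$$

For $f\ge0$, write $\|f\|_*=\int f(x)e^{-|x|}dx$.

LEMMA 1. *Let $Z=\sup_\alpha|Z_\alpha|$ for a countable centered family, jointly Gaussian with $X$, and suppose $\|Z\|_2\le C$. For $f,g\ge0$, $r\ge0$ and $0<s<t\le1$,*

$$\mathbb E[f(X_t)(1+Z)^r]\le C_rt^{-H}\|f\|_*,\qquad\mathbb E[f(X_s)g(X_t)(1+Z)^r]\le C_r\frac{\|f\|_*\|g\|_*}{s^H(t-s)^H}.$$

PROOF. Let $U$ be the standardized version of $X_t$, or of $(X_s,X_t)$. Regression on $U$ gives $Z\le Z^\circ+C|U|$, where $Z^\circ$ is the supremum of the residuals. This variable is independent of $U$ and at most $Z+C|U|$. Its moments are bounded, since all moments of a Gaussian supremum are comparable. The Gaussian density absorbs the powers of $|U|$, and (7) bounds the covariance determinant from below. □

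Levels with $\tau_j\ge\max_K|a|$ have $M_j=2^j|K|$. Together with (2), this gives

$$cn^{1/3}\le N\le Cn,\qquad\max_{0\le j\le J}\beta_j^2\le CJ^2Q(u)/N.\tag{8}$$

Extend $M_j$ to negative $j$ by the same formula. Since $\beta_j\le C\langle i\rangle\beta_{j-i}$,

$$\sum_{j=0}^JM_{j-i}\beta_j^2\le C\langle i\rangle^2Q(u),\qquad i\ge0.\tag{9}$$

Hence multiplying the thresholds by bounded factors changes $Q$ by at most a bounded factor. In particular, this applies when $H$ is changed by $O(1/J)$.

Put $\bar a=|a|+\operatorname{dist}(\cdot,K)$ and

$$f_j=(1+\bar a/\tau_j)^{-4},\qquad p_\lambda=t_\lambda^{-H}\|f_j\|_*,\qquad O_\lambda=2^{jH}\sup_{s,t\in I_\lambda}|X_t-X_s|.$$

By scaling, Lemma 1 applies to $O_\lambda$. Since $2^{-jH}\le\tau_j$ and $\bar a$ is Lipschitz,

$$1+\bar a(X_s)/\tau_j\le C(1+O_\lambda)\big(1+\bar a(X_t)/\tau_j\big),\qquad s,t\in I_\lambda.\tag{10}$$

LEMMA 2. *Summing over all windows, $\sum_\lambda p_\lambda\beta_j^2\le C\sum_j2^j\|f_j\|_*\beta_j^2\le CQ(u)$.*

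PROOF. The first inequality follows from $H<1$. Let $F(\tau)=|\{x\in K:|a(x)|\le\tau\}|$. The part of $\{\bar a\le\tau\}$ outside $K$ has mass at most $2\min(\tau,1)$ under $e^{-|x|}dx$. If it is nonempty, then $|a|\le(1+A)\tau$ at an endpoint of $K$, so $F((1+2A)\tau)\ge\min(\tau,|K|)$. Thus $\|\mathbf 1_{\{\bar a\le\tau\}}\|_*\le CF(C\tau)$. For a fixed integer $b$, we get

$$2^j\|f_j\|_*\le C2^j\sum_{i\ge0}2^{-2i}F(C2^{i/2}\tau_j)\le C\sum_{i\ge0}2^{-i}M_{j-i-b}.$$

Now apply (9). □

Taking $u=(1,0)$ gives the same bounds with $\beta_j=1$ and $Q(u)=N$.

The occupation measure of $X$ on $[0,1]$ has a continuous density $L$ [1]. Its law, for locally uniform convergence, is weakly continuous in $H$ [9]. The law of $(X,L)$ is then weakly continuous in $\theta$, since the pair is tight and the occupation formula identifies every limit.

LEMMA 3. (i) *For fixed $x$ and $\theta$, $\mathbb P_\theta[x\in\mathcal R,\ L(x)=0]=0$. In particular, $x$ is almost surely not an endpoint of $\mathcal R$.*

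(ii) *As $\varepsilon\to0$,*

$$\varpi(\varepsilon):=\sup_{\theta\in\mathcal D,\,x\in K}\mathbb P_\theta\Big[x\in\mathcal R,\ \min_{|y-x|\le\varepsilon}L(y)\le\varepsilon\Big]\to0.$$

PROOF. The event in (ii) is closed in $(x,X,L)$, so its probability is upper semicontinuous in $(x,\theta)$. Thus (ii) follows from (i) and Dini's theorem.

For (i), use (6), and let $(\mathcal F_t)$ be the augmented filtration of $B$. Let $T$ be the hitting time of $x$, truncated at 1. Almost surely, $T<1$ on $\{x\in\mathcal R\}$. We have $X_{T+t}-X_T=R_t+P_t$, where

$$R_t=\int_0^t(t-s)^{H-1/2}dB_{T+s},\qquad P_t=(H-\tfrac12)\int_0^\infty\big[(t+s)^{H-3/2}-s^{H-3/2}\big](B_{T-s}-B_T)\,ds.$$

After integration by parts this identity is pathwise, so it holds at the random time $T$. The process $R$ is independent of $\mathcal F_T$, and $P$ is $\mathcal F_T$-measurable. With $g(s)=s^{-1/2}|B_T-B_{T-s}|$,

$$t^{-H}|P_t|\le C\int_0^\infty\min\{(s/t)^H,(t/s)^{1-H}\}\,g(s)\frac{ds}s.\tag{11}$$

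We claim that $\int_{e^{-m}}^1g(s)\,ds/s=O(m)$ almost surely. For deterministic $T$, this is the $L^1[0,m]$ norm of a stationary Gaussian process with covariance $e^{-|r|/2}$. By Gaussian concentration, it exceeds $7m$ with probability at most $e^{-4m}$. Apply Borel–Cantelli with a union bound over $e^{-3m}\mathbb Z\cap[0,1]$. The $1/3$-Hölder continuity of $B$ then extends the claim to all $T\in[0,1]$ simultaneously.

Integrating (11) gives

$$\int_{e^{-m}}^1t^{-H}|P_t|\frac{dt}t\le C\int_0^\infty\min\{1,(se^m)^H,s^{H-1}\}\,g(s)\frac{ds}s=O(m).$$

So there is a finite $\mathcal F_T$-measurable variable $G$ such that $\int_r^{er}t^{-H}|P_t|\,dt/t\le G$ for infinitely many $r=e^{-m}$. For such $r$ and $\delta\le r^H$, put

$$Z_\delta=\delta^{-1}\int_r^{er}\mathbf 1_{\{|R_t+P_t|\le\delta\}}dt.$$

Given $\mathcal F_T$, its mean is at least $c(G)r^{1-H}$. Its second moment is at most $Cr^{2-2H}$, since $(R_s,R_t)$ has a density bounded by $Cs^{-H}(t-s)^{-H}$. By the Paley–Zygmund inequality, $\mathbb P[\limsup_{\delta\to0}Z_\delta>0\mid\mathcal F_T]\ge c'(G)>0$.

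The same lower bound therefore holds for the decreasing intersection

$$\bigcap_{r>0}\Big\{\limsup_{\delta\to0}\delta^{-1}\int_0^r\mathbf 1_{\{|X_{T+t}-X_T|\le\delta\}}dt>0\Big\}.$$

This event belongs to $\mathcal F_{T+}=\mathcal F_T$, so it has probability one. On $\{T<1\}$ it implies $L(x)>0$. □

### 4.2. *Proof of Proposition 1*

4.2.1. *The selection probabilities.* Condition on $X$ and $\xi_{t_\lambda}$. The requirements at the other 18 points of the gate are then independent. At such a point $s$, put $\alpha=|a(X_s)|$ and $d=\operatorname{dist}(X_s,K)$. The probability of passing is at most $C\tau_j/\alpha$, since $q$ is bounded. If $d\ge4\tau_j$, it is also at most $4\alpha^2/d^2$, and hence at most $C(\tau_j/d)^{2/3}$. In all cases it is at most $C(1+\bar a(X_s)/\tau_j)^{-2/3}$.

Let $G_\lambda=1+\max_{I_\lambda}|a(X)|/\tau_j$. Multiplying the 18 bounds and using (10),

$$\mathbb E[w_\lambda G_\lambda^8\mid X]\le C(1+O_\lambda)^{20}f_j(X_{t_\lambda}).\tag{12}$$

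Thus, for $Z$ as in Lemma 1,

$$\mathbb E[w_\lambda G_\lambda^8(1+Z)^4]\le Cp_\lambda.\tag{13}$$

The first assertion follows from (4), (13) and Lemma 2.

For the second, write $2^{jH}\nu_\lambda(Y)=d_\lambda+e_\lambda$ with $d_\lambda=2^{jH}\nu_\lambda(X)$, and similarly with primes. Put $U_\lambda=d_\lambda d'_\lambda-\mathbb E\,d_\lambda d'_\lambda$. Then

$$u\cdot\Sigma=\sum_\lambda x_\lambda w_\lambda U_\lambda+\sum_\lambda x_\lambda w_\lambda(d_\lambda e'_\lambda+d'_\lambda e_\lambda+e_\lambda e'_\lambda),\tag{14}$$

where the $x_\lambda$ are deterministic and $|x_\lambda|\le C\beta_j$.

4.2.2. *The noise terms.* Condition on $X$ and the class 0 noise. The families $(e_\lambda)$ and $(e'_\lambda)$ are centered and independent of each other. Within either family, covariances vanish unless the windows are nested. For $I_\mu\subset I_\lambda$, the atoms of $\nu_\lambda$ are $O(2^j/n)$, so the covariance is bounded by

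$$C2^{(j+j')H}\frac{2^j}n\,G_\mu^2\tau_{j'}^2=CG_\mu^2\,2^{-(1+H)(j'-j)}.$$

The kernel $2^{-(1+H)|j-j'|}$ on nested pairs has bounded row sums. By Schur's test, the second sum in (14) has conditional second moment at most

$$C\sum_\lambda x_\lambda^2w_\lambda G_\lambda^8\big(1+d_\lambda^2+(d_\lambda')^2\big).$$

Its expectation is at most $CQ(u)$ by (13) and Lemma 2.

4.2.3. *Correlations of the contrasts.* For $\nu=\nu_\lambda$ or $\nu'_\lambda$, define

$$\Phi(x)=-\frac{\kappa(H)}2\int|x-(2^jy-k)|^{2H}\nu(dy).$$

Then $\mathbb E[\nu(X)X_t]=\sigma^22^{-2jH}[\Phi(2^jt-k)-\Phi(-k)]$. The four vanishing moments and Taylor's formula give

$$|\Phi(x)|\le C\langle x\rangle^{-2},\qquad\frac{|\Phi(x)-\Phi(x')|}{|x-x'|^H}\le C\min(1,|x-x'|^\eta)\big(\langle x\rangle^{-2}+\langle x'\rangle^{-2}\big).\tag{15}$$

Here we also used that $|x|^{2H}$ is locally Hölder of order $\min(2H,1)\ge H+\eta$.

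Let $r_{\lambda\mu}$ be the largest absolute covariance between one of $d_\lambda,d'_\lambda$ and one of $d_\mu,d'_\mu$. For $j\le j'$, applying (15) to $\mu$ yields

$$r_{\lambda\mu}\le C2^{-(j'-j)H}\,\frac{2^j}n\sum_{t\in I_\lambda\cap\mathbb T_n}\langle2^{j'}t-k'\rangle^{-2}.$$

The sum over $k$, or over $k'$, is at most $C2^{-(j'-j)H}$. Hence $(r_{\lambda\mu})$ and $(r^2_{\lambda\mu})$ have bounded row sums.

Next, let $\Pi$ be the orthogonal projection on the span of $(X_s,\ s\in S_\lambda\cup S_\mu)$, and put

$$\alpha_{\lambda\mu}=\max(\|\Pi d_\lambda\|_2,\|\Pi d'_\lambda\|_2),\qquad\varphi_{\lambda\mu}=\min(y^\eta,y^{-2}),\quad\text{where }y=2^j\operatorname{diam}(S_\lambda\cup S_\mu).$$

We claim that

$$\alpha_{\lambda\mu}\le C(\varphi_{\lambda\mu}+J\rho).\tag{16}$$

By (7), the normalized increments of $X$ between consecutive points of $\{0\}\cup S_\lambda\cup S_\mu$ have a Gram matrix of bounded size with determinant bounded below. It is therefore enough to bound

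$$\Xi_H(s,t)=\sigma^{-2}2^{jH}|t-s|^{-H}\,\mathbb E_\theta[\nu(X)(X_t-X_s)]$$

for distinct $s,t$ in this set. Formula (1) and the Cauchy–Schwarz inequality give $|\partial_H\Xi_H|\le CJ$. At a cost $CJ\rho$, we may thus take $H=H'$.

Now $\Xi=(\Phi(x)-\Phi(x'))/|x-x'|^H$, with $x=2^jt-k$ and $x'=2^js-k$. By (3), $\Phi$ equals $\Phi(-k)$ at every rescaled point of $S_\lambda$, including $x=0$. So $\Xi=0$ if $s,t\in\{0\}\cup S_\lambda$, and we may assume $t\in S_\mu$.

- Suppose $y\le4$. If $s\ne0$, (15) gives $|\Xi|\le Cy^\eta$. If $s=0$, then $|x-x'|\ge1$ and $|\Xi|\le|\Phi(x)-\Phi(0)|\le Cy^\eta$.
- Suppose $y>4$. Each rescaled gate has diameter less than $1/2$, so the two are at distance at least $y/2$. If $s\in\{0\}\cup S_\mu$, (15) gives $|\Xi|\le C(y^{-2}+k^{-2})$. If $s\in S_\lambda$, the same bound follows from $|\Xi|\le|\Phi(x)|+|\Phi(-k)|$.

Since $k^{-2}\le n^{-1/2}\le\rho$, this proves (16).

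Finally, the definition of $\varphi$ and $2\eta\le1$ give

$$\sum_\lambda\varphi_{\lambda\mu}^2\le CJ,\qquad\varphi_{\lambda\mu}^2\varphi_{\mu\lambda}^2\le C2^{-2\eta|j-j'|}\big\langle2^{\max(j,j')}(t_\lambda-t_\mu)\big\rangle^{-3}.\tag{17}$$

The last kernel also has bounded row sums.

4.2.4. *The signal term.* Fix $\lambda,\mu$, and split each of their four contrasts into its projection under $\Pi$ and a residual. The residuals are independent of the signal and the noise on both gates. The covariance of a residual of $\lambda$ with a residual of $\mu$ is bounded by $r_{\lambda\mu}+\alpha_{\lambda\mu}\alpha_{\mu\lambda}$.

Expand $U_\lambda$ and $U_\mu$ into their components of order 0, 1 and 2 in the Wiener chaos of the residuals. Components of different orders are conditionally orthogonal. Wick's formula then gives

$$|\mathbb E[w_\lambda w_\mu U_\lambda U_\mu]|\le C(r_{\lambda\mu}+\alpha_{\lambda\mu}\alpha_{\mu\lambda})^2p_{\lambda\mu},\qquad p_{\lambda\mu}:=\mathbb E[w_\lambda w_\mu(1+Z)^4],$$

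where $Z$ is the largest absolute value of the four standardized projections. We have

$$p_{\lambda\mu}\le C\min(p_\lambda,p_\mu),\qquad\sum_{\lambda,\mu}p_{\lambda\mu}\le CN^2.\tag{18}$$

The first bound is (13). For the second, pairs with $t_\lambda=t_\mu$ contribute at most $CJN$. All other pairs have disjoint gates, so (12) and Lemma 1 give

$$p_{\lambda\mu}\le C\min(t_\lambda,t_\mu)^{-H}|t_\lambda-t_\mu|^{-H}\|f_j\|_*\|f_{j'}\|_*.$$

Summing over the finer grid and then over the coarser one gives at most $C2^{j+j'}\|f_j\|_*\|f_{j'}\|_*$. Lemma 2 completes the proof of (18).

By (16),

$$(r_{\lambda\mu}+\alpha_{\lambda\mu}\alpha_{\mu\lambda})^2\le C\big[r_{\lambda\mu}^2+\varphi_{\lambda\mu}^2\varphi_{\mu\lambda}^2+J^2\rho^2(\varphi_{\lambda\mu}^2+\varphi_{\mu\lambda}^2)+J^4\rho^4\big].$$

Multiply by $\beta_j\beta_{j'}p_{\lambda\mu}$ and sum. The first two terms contribute $CQ(u)$, by their row sums and Lemma 2. By (8), (17) and (18), the third contributes $CJ^5\rho^2Q(u)\le CQ(u)$ and the fourth contributes $CJ^6\rho^4NQ(u)$. This proves Proposition 1. □

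### 4.3. *Proof of Proposition 2*

Work on $\{K\subset\mathcal R\}$. By (8), the levels with $M_j<n^{3/10}$ contribute $o(1)Q$ to (2). Fix any other level $j$, a small $\varepsilon>0$ and a large integer $b$.

By Lemma 3 and Markov's inequality, outside an event of probability $2\varpi(\varepsilon)$, we have $L>\varepsilon$ on at least half of $K_j$. The path then spends time at least $\varepsilon|K_j|/2$ in $K_j$.

Let $i\in\{j-b,j-2b\}$. Call a window $\lambda$ of level $i$ *calm* if $X(I_\lambda)$ meets $K_j$ and $O_\lambda\le2^{b/4}$. By Lemma 1, the expected time spent in $K_j$ within windows with $O_\lambda>2^{b/4}$ is at most $C2^{-b/4}|K_j|$. Outside a further event of probability $C2^{-b/4}/\varepsilon$, there are therefore at least $\varepsilon2^{-2b-2}M_j$ calm windows at level $i$.

We have $2^{-iH}\le2^{-b/2}\tau_i$ and $\tau_j\le2^{-b/2}\tau_i$. On a calm window, both $\bar a(X)$ and the oscillation of $X$ are thus at most $C2^{-b/4}\tau_i$. Chebyshev's inequality gives $\mathbb P[w_\lambda=0\mid X]\le C2^{-b/2}$ if the window is admissible. For $b\ge j_*$, at most $n^{1/4}=o(M_j)$ windows of level $i$ are not admissible.

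Call $j$ *good* if at least $\varepsilon2^{-2b-4}M_j$ windows are selected at each of the levels $j-b$ and $j-2b$. One more application of Markov's inequality shows that

$$\mathbb P[K\subset\mathcal R,\ j\text{ not good}]\le\delta':=2\varpi(\varepsilon)+C2^{-b/4}/\varepsilon.$$

For $b$ large, (4) gives $(z_\lambda\cdot u)^2+(z_\mu\cdot u)^2\ge c(b)\beta_j^2$ whenever $\lambda$ and $\mu$ have levels $j-b$ and $j-2b$. Each level is used for at most two values of $j$, so

$$\widehat Q(u)\ge c(b,\varepsilon)\sum_{j\text{ good}}M_j\beta_j^2.$$

Let $Q'$ be the part of (2) coming from levels with $M_j\ge n^{3/10}$ that are not good. Then $\mathbb E[\operatorname{tr}(Q^{-1}Q');K\subset\mathcal R]\le2\delta'$. Hence $Q'\le Q/2$ outside an event of probability $4\delta'$. Choose $\varepsilon$, and then $b$, so that $4\delta'\le\delta$. □

## 5. Proof of Theorem 1

5.1. *A fixed interval.* Work on $\{K\subset\mathcal R\}$, with $\theta'$ as in Section 4. Taylor's formula gives

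$$\mathcal E_\lambda(\theta)/\mathcal E_\lambda(\theta')-1=z_\lambda\cdot(\theta-\theta')+O(J^2\rho^2).$$

When $\widehat Q$ is invertible, it follows that $T(\theta')-\theta=\widehat Q^{-1}(\Sigma+\Sigma')$, where

$$\mathbb E|u\cdot\Sigma'|\le CJ^2\rho^2\sum_\lambda p_\lambda\beta_j\le CJ^2\rho^2\sqrt{NQ(u)}.$$

Apply this bound and Proposition 1 to a $Q$-orthonormal basis. With Proposition 2 and (8), we obtain

$$Q(T(\theta')-\theta)^{1/2}=O_P(1+J^3\rho^2N^{1/2}),\qquad|T(\theta')-\theta|=O_P(JN^{-1/2}+J^4\rho^2).\tag{19}$$

The two propositions also show that $\widehat Q$ is comparable to $Q$ up to factors $O_P(1)$. Taking $u=(1,0)$, so is $\sum_\lambda w_\lambda$ to $N$.

Put $\rho_m^*=\max(\rho_0^{(3/2)^m},N^{-1/3})$. We show by induction that

$$\rho_m/\rho_m^*,\qquad\rho_m^*/\rho_m,\qquad|\vartheta_m-\theta|/\rho^*_m$$

are $O_P(1)$. This holds for $m=0$. If it holds at $m$, then, with probability as high as we wish, the rounded point $\theta'$ belongs to a deterministic set of bounded cardinality within distance $C\rho^*_m$ of $\theta$. By a union bound, the preceding conclusions apply to this random point, and they give the assertion at $m+1$.

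Since $\rho^*_{m_*}\asymp N^{-1/3}$, the first bound in (19) yields

$$Q^K(\widehat\theta^K-\theta)=O_P(1),\qquad\widehat Q^K\le O_P(1)Q^K,\qquad Q^K\le O_P(1)\widehat Q^K\qquad\text{on }\{K\subset\mathcal R\}.\tag{20}$$

5.2. *Completion of the proof.* By (5), $\widehat{\mathcal R}\subset\mathcal R$ with probability tending to one, and the endpoints of $\widehat{\mathcal R}$ converge in probability to those of $\mathcal R$. Both statements are uniform. By (20), $\Gamma_{n,m}(\theta)=O_P(1)$ for each $m$. Choose $C_m$ and $n_m$ so that

$$\sup_{\theta,a,q}\mathbb P[\Gamma_{n,m}(\theta)>C_m]\le2^{-m},\qquad n\ge n_m.$$

These bounds are summable, so $\Gamma_n(\theta)=O_P(1)$. Since $\Gamma_n(\widehat\theta_n)\le\Gamma_n(\theta)$, the triangle inequality gives, for $n\ge n_m$,

$$\widehat Q^{K^m}(\widehat\theta_n-\theta)\le4C_m\Gamma_n(\theta)\qquad\text{on }\{K^m\subset\widehat{\mathcal R}\}.\tag{21}$$

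Now take any $K$. By Lemma 3, on $\{K\subset\mathcal R\}$ the range contains the $\varepsilon$-neighborhood of $K$, except with probability $2\varpi(\varepsilon)$. Choose $K^m\supset K$ inside the $\varepsilon/2$-neighborhood. Then $K^m\subset\widehat{\mathcal R}$, except with probability $2\varpi(\varepsilon)+o(1)$. As $Q^K\le Q^{K^m}$, the theorem follows from (20) and (21). □

## 6. Proof of Theorem 2 and of the corollaries

6.1. *A comparison inequality.* For $x\in\mathbb R^{\mathbb T_n}$ and $0<\varepsilon\le1$, put

$$\Psi(x)=\min\Big\{1,\ \varepsilon^{-1}\min_t\operatorname{dist}(x_t,K^c)\Big\}.$$

PROPOSITION 3. *Under Assumptions A and B, for $\theta_0+u\in\mathcal D_n$ and any measurable $\phi$ with $|\phi|\le1$,*

$$\big|\mathbb E_{\theta_0+u}[\Psi(X)\phi(Y)]-\mathbb E_{\theta_0}[\Psi(X)\phi(Y)]\big|\le C\varepsilon^{-1}Q(u)^{1/2}.$$

6.2. *Proof of Theorem 2.* Take $u=v_n(K)(\bar\jmath,1)$, so that $Q(u)=1$. Fix $m$ and let $\theta_i=\theta_0+2icu$ for $1\le i\le m$. By (8), these points belong to $\mathcal D_n$ for large $n$.

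For any estimator, the events $E_i=\{|\widehat H-H_i|<cv_n(K)\}$ are disjoint. One of them has $\mathbb P_{\theta_0}$-probability at most $1/m$. For this $i$, Proposition 3 gives

$$\mathbb P_{\theta_i}[E_i,\ \mathcal R\subset K]\le\frac1m+\frac{Cmc}\varepsilon+\mathbb P_{\theta_i}[\mathcal R\subset K,\ \operatorname{dist}(\mathcal R,K^c)\le\varepsilon].$$

The last event is closed in path space. The upper limit of its probability is thus at most its $\mathbb P_{\theta_0}$-probability, which tends to zero with $\varepsilon$ by Lemma 3(i). Let $n\to\infty$, then $c\to0$, and finally $m\to\infty$ and $\varepsilon\to0$.

The levels $j\le J/4$ contribute $O(n^{1/4})=o(N)$ to $N$, so $\bar\jmath\asymp\log n$. The same points therefore prove the statement on $\sigma$. When $H$ is known, use $u=(N^{-1/2},0)$. □

6.3. *Proof of Corollary 1.* By Lemma 3(ii) at $x=0$, $\inf_\theta\mathbb P_\theta[[-r,r]\subset\mathcal R]\to1$ as $r\to0$. By (9), the rates are comparable over $\mathcal D_n$. Sufficiency thus follows from Theorem 1.

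Conversely, suppose $r_n$ is achievable and $v_n(K)/r_n\to\infty$ along a subsequence, for some $K=[-r,r]$. For every $c>0$, the upper limit in Theorem 2 is then at least $\mathbb P_{\theta_0}[\mathcal R\subset(-r,r)]$. This Gaussian small ball probability is positive, which is a contradiction. □

6.4. *Proof of Corollary 2.* On $K\setminus K'$, the function $|a|$ is bounded below. This set therefore contributes to $M_j$ only when $\tau_j$ exceeds a positive constant. For those levels and a fixed $b$, all of $K'$ lies in $\{|a|\le\tau_{j-b}\}$. By (9), $Q^K\asymp Q^{K'}$.

If $a$ has at most countably many zeros, Lemma 3(i) shows that almost surely neither endpoint of $\mathcal R$ is a zero. We can then choose such a pair $K'\subset\mathcal R\subset K$ with rational endpoints. On the corresponding event, $v_n(\mathcal R)\asymp v_n(K')$, and Theorem 1 applies. □

## 7. Proof of Proposition 3

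It suffices to treat smooth, compactly supported $\phi$, since such functions determine the total variation of a signed measure. Put

$$F(x)=\Psi(x)\,\mathbb E\,\phi\big((x_t+a(x_t)\xi_t)_{t\in\mathbb T_n}\big).$$

This function is Lipschitz and bounded by 1. By (9), $Q$ varies by a bounded factor over $\mathcal D_n$. We therefore only need to bound the derivative of $\theta\mapsto\mathbb E_\theta F(X)$ in the direction $u=(\ell,h)$ by $C\varepsilon^{-1}Q(u)^{1/2}$.

7.1. *A Gaussian representation.* Let $\mathfrak H$ be the real Hilbert space of square integrable functions satisfying $g(-\omega)=\overline{g(\omega)}$, and let $\mathsf W$ be an isonormal process on it. Realize all the processes simultaneously by

$$X_t=\mathsf W(g_t),\qquad g_t(\omega)=\sigma(e^{it\omega}-1)|\omega|^{-H-1/2}.$$

Their $L^2$ derivative in the direction $u$ is $V_t=\mathsf W\big((\ell\log2-h\log|\omega|)g_t\big)$. The vector $(X_t)_{t\in\mathbb T_n}$ has a density, so the derivative to be bounded is $\mathbb E[\nabla F(X)\cdot V]$.

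Let $D$ be the Malliavin derivative and $\delta$ its adjoint. We use two standard facts [11, Sections 1.2–1.3]. First, $Df(X)=\sum_t\partial_tf(X)g_t$ for Lipschitz $f$. Second, for a finite sum $U=\sum_\lambda F_\lambda\psi_\lambda$ with $F_\lambda\in\mathbb D^{1,2}$ and $\psi_\lambda\in\mathfrak H$,

$$\mathbb E\,\delta(U)^2=\mathbb E\|U\|^2+\mathbb E\sum_{\lambda,\mu}D_\mu F_\lambda\,D_\lambda F_\mu,\qquad D_\mu F:=\langle DF,\psi_\mu\rangle_{\mathfrak H}.\tag{22}$$

Let $\Lambda$ be the tent function of height 1 on $[-1,0]$, and put $\Lambda_\lambda(t)=\Lambda(2^jt-k)$. Let $c_\lambda(f)$ be the value of $f$ at the midpoint of $I_\lambda$ minus the mean of its values at the endpoints. We now use all windows, together with the index $*=(-1,1)$, for which $c_*(f)=f(1)-f(0)$. The Faber–Schauder expansion gives, on $\mathbb T_n$,

$$V=\sum_\lambda2^{-jH}\zeta_\lambda\Lambda_\lambda,\qquad\zeta_\lambda=2^{jH}c_\lambda(V).$$

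Rescaling $\omega$ by $2^j$ shows that $\|\zeta_\lambda\|_2\le C\beta_j$.

Write $f(t)=\int\check f(\omega)e^{it\omega}d\omega$, and define

$$\psi_\lambda=\sigma^{-1}2^{-jH}|\omega|^{H+1/2}\,\overline{\check\Lambda_\lambda},\qquad\text{so that}\qquad D_\lambda X_t=2^{-jH}\Lambda_\lambda(t).$$

These vectors satisfy the Bessel bound

$$\Big\|\sum_\lambda x_\lambda\psi_\lambda\Big\|^2\le C\sum_\lambda x_\lambda^2.\tag{23}$$

Indeed, let $\varrho(\omega)=\max(|\omega|,|\omega|^{-1})^\eta$. Then $\sum_j\varrho(2^{-j}\omega)^{-1}\le C$. By the Cauchy–Schwarz inequality over levels, the left side of (23) is at most

$$C\sum_j\int\varrho(\omega)|\omega|^{2H+1}|\check\Lambda(\omega)|^2\Big|\sum_kx_{j,k}e^{ik\omega}\Big|^2d\omega.$$

Since $|\check\Lambda(\omega)|\le C\langle\omega\rangle^{-2}$ and $2H_++\eta<2$, Parseval's identity on each period gives (23).

7.2. *A cutoff depending on the path.* Put $\chi_*=\bar\chi_*=1$. For the other indices, let $m_\lambda=\min_{t\in I_\lambda\cap\mathbb T_n}\bar a(X_t)/\tau_j$ and

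$$\chi_\lambda=\min\{1,(2-m_\lambda)_+\},\qquad\bar\chi_\lambda=\mathbf 1_{\{m_\lambda\le2\}}.$$

By (10), $\bar\chi_\lambda\le C(1+O_\lambda)^4f_j(X_{t_\lambda})$. Lemmas 1 and 2 give

$$\mathbb E\sum_\lambda\bar\chi_\lambda(\zeta_\lambda^2+\beta_j^2)\le CQ(u),\tag{24}$$

where the index $*$ contributes at most $C\beta_0^2\le CQ(u)$. Set

$$U=\sum_\lambda\chi_\lambda\zeta_\lambda\psi_\lambda,\qquad R_t=\sum_\lambda(1-\chi_\lambda)2^{-jH}\zeta_\lambda\Lambda_\lambda(t).$$

Then $V_t=\langle g_t,U\rangle_{\mathfrak H}+R_t$ on $\mathbb T_n$, and by duality

$$\mathbb E[\nabla F(X)\cdot V]=\mathbb E[F(X)\delta(U)]+\mathbb E[\nabla F(X)\cdot R].\tag{25}$$

7.3. *The part absorbed by the noise.* The gradient of $F$ vanishes unless all $X_t$, $t\in\mathbb T_n$, lie in $K$, so we work on this event. If $a(X_t)=0$, every window containing $t$ has $\chi_\lambda=1$, and $R_t=0$. We set $R_t/a(X_t)=0$ in that case.

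For almost every $x$, and every $t$ with $a(x_t)\ne0$, integration by parts in $\xi_t$ gives

$$\partial_t\,\mathbb E\phi=-\frac{\mathbb E[\phi\,\varsigma_t]}{a(x_t)},\qquad\varsigma_t=a'(x_t)+(1+a'(x_t)\xi_t)\frac{q'}q(\xi_t).$$

By Assumption B, the $\varsigma_t$ are independent and centered, with bounded variances. Also, $\Psi$ is $\varepsilon^{-1}$-Lipschitz and $a$ is bounded on $K$. It follows that

$$|\nabla F(X)\cdot R|\le C\varepsilon^{-1}\Big(\sum_tR_t^2/a(X_t)^2\Big)^{1/2}.$$

Let $\lambda(j,t)$ be a window of level $j$ containing $t$. Only levels with $\tau_j<|a(X_t)|$ contribute to $R_t$. The first such level $i$ is at least 1 for large $n$, and $X_t\in K_{i-1}$. Hence

$$\frac{R_t^2}{a(X_t)^2}\le\sum_{i=1}^{J-1}\mathbf 1_{K_{i-1}}(X_t)\,\tau_i^{-2}\Big(\sum_{j=i}^{J-1}2^{-jH}|\zeta_{\lambda(j,t)}|\Big)^2.$$

By Minkowski's inequality and Lemma 1, the $i$th term has expectation at most

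$$Ct^{-H}|K_{i-1}|\,\tau_i^{-2}2^{-2iH}\beta_i^2\le Cn^{-1}t^{-H}M_{i-1}\beta_i^2.$$

Sum over $t$ and $i$ and use (9). The second term in (25) is then at most $C\varepsilon^{-1}Q(u)^{1/2}$ in absolute value.

7.4. *The Skorokhod integral.* It remains to show that $\mathbb E\,\delta(U)^2\le CQ(u)$. By (23) and (24), $\mathbb E\|U\|^2\le CQ(u)$. The double sum in (22) equals

$$\sum_{\lambda,\mu}\chi_\lambda\chi_\mu\,D_\mu\zeta_\lambda\,D_\lambda\zeta_\mu+\sum_{\lambda,\mu}\zeta_\lambda\zeta_\mu\,D_\mu\chi_\lambda\,D_\lambda\chi_\mu+2\sum_{\lambda,\mu}\zeta_\lambda\chi_\mu\,D_\mu\chi_\lambda\,D_\lambda\zeta_\mu.\tag{26}$$

We bound each sum by $C\sum_\lambda\bar\chi_\lambda(\zeta_\lambda^2+\beta_j^2)$, which suffices by (24).

7.4.1. *The first sum.* It is at most $\sum_\lambda\chi_\lambda^2\sum_\mu(D_\mu\zeta_\lambda)^2$. By the dual form of (23), the inner sum is at most $C\|\zeta_\lambda\|_2^2\le C\beta_j^2$.

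7.4.2. *The second sum.* We have $D\chi_*=0$. For $\lambda\ne*$, the variable $\chi_\lambda$ is a $C/\tau_j$-Lipschitz function, for the supremum norm, of the values of $X$ on $I_\lambda\cap\mathbb T_n$. So there is a random probability $\pi_\lambda$ on $I_\lambda$ such that

$$|D_\mu\chi_\lambda|\le C\bar\chi_\lambda\tau_j^{-1}2^{-j'H}\pi_\lambda(\Lambda_\mu).\tag{27}$$

This can be large when $\mu$ is coarse, but the reverse derivative compensates. Since $2^{-jH}/\tau_j=2^{(j-J)/2}$,

$$|D_\mu\chi_\lambda\,D_\lambda\chi_\mu|\le C\bar\chi_\lambda\bar\chi_\mu\,2^{(j-J)/2}2^{(j'-J)/2}\pi_\lambda(\Lambda_\mu)\pi_\mu(\Lambda_\lambda).$$

The tents of one level sum to at most 1, so this symmetric kernel has bounded row sums. The second sum is therefore at most $C\sum_\lambda\bar\chi_\lambda\zeta_\lambda^2$.

7.4.3. *The third sum.* We have $D_\lambda\zeta_\mu=2^{j'H}c_\mu(D_\lambda V)$. In view of (27) and $2^{-jH}\le\tau_j$, it is enough to prove that, for $\lambda\ne*$,

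$$\sup_{t\in I_\lambda}\sum_\mu|c_\mu(D_\lambda V)|\Lambda_\mu(t)\le C2^{-jH}\beta_j.\tag{28}$$

Let $\Theta(x)=\int\log|\omega|\,\check\Lambda(\omega)e^{ix\omega}d\omega$. Then

$$D_\lambda V_s=2^{-jH}\big[(\ell-jh)(\log2)\Lambda_\lambda(s)-h\Theta(2^js-k)+h\Theta(-k)\big].$$

The first term satisfies (28), and constants have zero coefficients. The function $\Theta$ is bounded and $1/2$-Hölder by the decay of $\check\Lambda$. Outside $[-1,0]$ it equals $-\frac12\int\Lambda(y)|x-y|^{-1}dy$, so $|\Theta(x)|\le C\langle x\rangle^{-1}$.

Fix $t\in I_\lambda$ and put $f=\Theta(2^j\cdot-k)$, so that $|f(s)|\le C\langle2^j(s-t)\rangle^{-1}$. We must show that $\sum_\mu|c_\mu(f)|\Lambda_\mu(t)\le C$. The index $*$ contributes a constant. At each other level, at most one $\mu$ has $\Lambda_\mu(t)>0$.

For $j'\ge j$, Hölder continuity gives $|c_\mu(f)|\le C2^{-(j'-j)/2}$, which is summable. For $j'<j$, an endpoint $e$ of $I_\mu$ contributes at most

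$$|f(e)|\Lambda_\mu(t)\le C\langle2^j(e-t)\rangle^{-1}2^{j'}|e-t|\le C2^{j'-j},$$

which is also summable. Finally, the midpoint at level $j'$ is at distance at least $2^{-j'-1}$ from all coarser midpoints. For each integer $r\ge0$, at most $r+3$ of the midpoints with $j'<j$ thus lie within $2^{r-j}$ of $t$. Their total contribution is at most $C\sum_{r\ge0}(r+3)2^{-r}$.

This proves (28). All three sums in (26) are now controlled, and Proposition 3 follows from (25). □
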